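\documentclass{article}
\usepackage[margin=1.1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\step}{\mathrm{step}}

\title{A Sharp Threshold for Learning from\\ Imperfect and Dishonest Discriminators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generator of a GAN learns about the data only through its discriminator. Xu, Li and Jegelka showed that suitable objectives keep the data distribution optimal when this feedback is corrupted with any probability $p<1/2$, provided that the discriminator is optimal. We determine what happens when it is not, for all objectives and training algorithms at once. Suppose that an uncorrupted discriminator attains a fraction $\alpha<1$ of the optimal advantage, and that the sample space has $n$ points. We prove that the minimax number of training rounds has a sharp threshold at $p=\alpha$. It is $\Theta(\log n)$ if $p<\alpha$, and at least $n/12$ if $p\ge\alpha$. The threshold lies strictly above $\alpha/(1+\alpha)$, where all symmetric GAN objectives fail, and we reach it with a new algorithm. Beyond the threshold, the number of rounds is $n^{\Theta(p^2/\alpha^2)}$, up to a logarithmic factor in the exponent that depends only on $p$. In particular, fast learning against every mostly honest adversary is possible exactly when the discriminator is at least half optimal.
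\end{abstract}

\section{Introduction}
Generative adversarial networks (GANs) \citep{goodfellow} train a generator that never sees the data. Everything it learns comes from a discriminator, which shows how the generated distribution differs from the real one. It is therefore natural to ask how reliable this feedback must be.

Xu, Li and Jegelka \citep{xu} made the question precise. They placed an adversary between the two networks, and called it \emph{mostly honest} if it leaves the feedback intact with probability above $1/2$. The standard GAN objective fails under arbitrarily rare corruption. In contrast, a class of symmetric objectives keeps the data distribution optimal against every mostly honest adversary. This guarantee concerns the minimizer of an objective, and it assumes an optimal discriminator. The authors left open a theory that also covers the training algorithm.

Optimality is essential to their argument. An optimal discriminator has the largest possible advantage, so a lie cannot do more harm than a truthful reply does good. Trained discriminators are not optimal, and against them one lie can outweigh many truthful replies. Can a better objective, or a better algorithm, make up for this?

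We answer this question in the sequential game between generator and discriminator. The generator may use any strategy. An honest reply attains a fraction $\alpha$ of the optimal advantage, and each reply is honest with probability at least $1-p$. It turns out that the tolerable rate of lies equals the quality of the discriminator. For data consisting of $d$ binary pixels, $O(d)$ rounds suffice when $p<\alpha$, and $2^{\Omega(d)}$ rounds are necessary when $p\ge\alpha$.

{\bf Contributions.}
(1) We show that every symmetric objective of \citep{xu} fails once $p>\alpha/(1+\alpha)$.
(2) We prove that the threshold for arbitrary generators is exactly $\min\{\alpha,1/2\}$. Below it, we give an algorithm whose number of rounds is logarithmic in $n$ and nearly logarithmic in the inverse accuracy.
(3) We bound the number of rounds beyond the threshold from both sides. For a fixed rate of lies and small $\alpha$, it is $n^{\Theta(1/\alpha^2)}$.
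(4) We show that for $p>\alpha$ the lower bounds already hold for the adversaries of \citep{xu}, which apply one fixed smooth function to the discriminator's scores.

{\bf Further Related Work.}
Robustness of GANs to corrupted samples or labels is studied in \citep{bora,thekum}. With honest feedback, no-regret algorithms learn the data distribution \citep{hardt,grnarova}. Bousquet, Livni and Moran \citep{blm} formalized the sequential game and bounded its length in terms of the dual Littlestone dimension. Our model adds lies to a multiplicative version of their game. Search with lies has a long history \citep{rivest}. If honest replies point along exact shortest paths in an undirected graph, logarithmically many queries suffice for every $p<1/2$ \citep{eks,ek}. Approximate directions in graphs can require linearly many queries even without lies \citep{dms}. Other recent work determines the cost of a bounded number of lies in contextual search \citep{pps} and in ranking \citep{amm}. The Condorcet cycle of \citep{amm}, where each reply is false for a single candidate, is related to our simplest lower bound. To our knowledge, neither the threshold $p=\alpha$ nor the growth rate beyond it was known. We credit the individual tools where we use them.

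\section{Failure of Symmetric Objectives for an Imperfect Discriminator}\label{sec:fail}
We first show that the guarantee of \citep{xu} does not survive an imperfect discriminator. Write $P$ for the data distribution, $Q$ for the generated distribution, and $(P-Q)(F)=\E_PF-\E_QF$. Let $\mathcal H$ be the class of strictly increasing differentiable functions on $[0,1]$ with $f(\theta)=-f(1-\theta)$. In Framework~2 of \citep{xu}, one picks $f_D,f_G\in\mathcal H$, and a discriminator $D$ with values in $[0,1]$ maximizes $(P-Q)(f_D\circ D)$. If the adversary replaces $D$ by $\psi\circ D$ with probability $p$, the generator minimizes
\[
V(Q)=(1-p)\,(P-Q)(f_G\circ D)+p\,(P-Q)(f_G\circ\psi\circ D).
\]
Always $V(P)=0$. For the optimal $D$ and $p<1/2$, it is shown in \citep{xu} that $V(Q)>0$ for $Q\ne P$.

\begin{lemma}\label{lem:objective}
Let $f_D,f_G\in\mathcal H$, $\alpha>0$ and $\alpha/(1+\alpha)<p<1/2$. There are distributions $P,Q$ with disjoint supports, a discriminator that attains at least a fraction $\alpha$ of its optimal objective, and a smooth $\psi:[0,1]\to[0,1]$, such that $V(Q)<0$.
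\end{lemma}

The reason is simple. An honest reply contributes $\alpha$ and a lie can contribute $-1$, so the average is $(1-p)\alpha-p$. This calculation suggests that $\alpha/(1+\alpha)$ is the limit of robustness. However, a generator can do more than average its feedback. To find the true limit, we need a model that allows every strategy.

\section{Training with Imperfect and Dishonest Discriminators}

\subsection{Approximately Optimal Replies}
The sample space is $[n]$ with $n\ge2$, and $\Delta_n$ is the set of distributions on it. Throughout, $\|\cdot\|$ is the $\ell_1$ norm, so that $\TV(P,Q)=\|P-Q\|/2$. We represent a discriminator $D$ by the vector $g=2D-1\in[-1,1]^n$. Its \emph{advantage} at $Q$ is $\ip{g}{P-Q}$, and the largest possible advantage is $\|P-Q\|$.

\begin{definition}[Honest Reply]
A reply $g\in[-1,1]^n$ to $Q$ is \emph{$\alpha$-honest} if $\ip{g}{P-Q}\ge\alpha\|P-Q\|$. Any other reply is a \emph{lie}.
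\end{definition}

For a general $f_D\in\mathcal H$, take $g=(f_D\circ D)/f_D(1)$. Then $\alpha$-honesty says that $D$ attains a fraction $\alpha$ of the optimal discriminator objective.

\subsection{The Training Game}
In round $t$, the generator submits $Q_t\in\Delta_n$ and receives a reply $g_t\in[-1,1]^n$. It may randomize, remember everything, and compute without restriction. It knows $\alpha$ and $p$.

\begin{definition}[Dishonest Discriminator]
An \emph{$(\alpha,p)$-discriminator} is a randomized rule for replying, which may depend on $P$ and on the past. Conditionally on the past and on $Q_t$, its reply is $\alpha$-honest with probability at least $1-p$.
\end{definition}

\begin{definition}[Round Complexity]
$R(n,\alpha,p,\varepsilon)$ is the least $T$ for which some generator has the following property. For every $P\in\Delta_n$ and every $(\alpha,p)$-discriminator, it outputs within $T$ rounds a distribution $\widehat Q$ such that $\TV(P,\widehat Q)\le\varepsilon$ with probability at least $2/3$.
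\end{definition}

We assume $0<\varepsilon<1/2$ and $p<1/2$. The second condition is necessary: at $p=1/2$, the discriminator can reply optimally for each of two disjoint targets half of the time. A lower bound on $R$ applies to every objective, regularizer and optimizer of the generator.

\section{The Threshold of Robustness}\label{sec:main}
Our first theorem locates the transition. Put $L=\lceil\log_2(1/\varepsilon)\rceil$ and $\Lambda_\varepsilon=L\log(2L)$.

\begin{theorem}\label{thm:threshold}
Let $0<\alpha<1$ and $0\le p<1/2$.
\begin{enumerate}
\item If $p<\alpha$, then $c(\alpha)\log n\le R(n,\alpha,p,\varepsilon)\le C(\alpha,p)\,\Lambda_\varepsilon\log n$, for positive constants $c(\alpha)$ and $C(\alpha,p)$.
\item If $p\ge\alpha$, then $R(n,\alpha,p,\varepsilon)\ge n/12$.
\end{enumerate}
\end{theorem}

Thus logarithmically many rounds suffice for every $p<1/2$ if and only if $\alpha\ge1/2$. The second theorem describes the cost of crossing the threshold.

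\begin{theorem}\label{thm:exponent}
There are absolute constants $c,C>0$ such that, for $0<\alpha\le p<1/2$ and $n\ge n_0(\alpha,p)$,
\[
n^{\,c\,p^2/\alpha^2}\ \le\ R(n,\alpha,p,\varepsilon)\ \le\ \Lambda_\varepsilon\; n^{\,C\,(p^2/\alpha^2)\log\frac1{p(1-2p)}} .
\]
\end{theorem}

For $p\in[0.01,0.49]$, for example, the exponent is $\Theta(1/\alpha^2)$ with absolute constants. Without lies, mirror descent needs only $O(\alpha^{-2}\log n)$ rounds for constant accuracy. A constant rate of lies exponentiates this bound.

\emph{Proof of Theorems \ref{thm:threshold} and \ref{thm:exponent} (Sketch):}
Both lower bounds beyond the threshold use a discriminator that ignores the data and is nevertheless mostly honest. The simplest one declares a random set of $Q$-measure about $\alpha$ to be fake. If $P$ is a point mass, this is a lie only when the set contains that point. For Theorem~\ref{thm:exponent}, the target has small biases in a sparse random set of features. The discriminator objects either to one feature that $Q$ overuses, or to the average of the features that $Q$ underuses.

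For the upper bound below the threshold, suppose that we knew a convex set $S$ whose points are all at distance about $m$ from $P$. We run mirror descent on $S$, and discard each reply that would not be honest for any target in $S$. A lie that survives has advantage at least $\alpha m-m$, instead of $-m$. The average advantage is then
\[
(1-p)\alpha m+p(\alpha m-m)=(\alpha-p)m>0,
\]
and this yields a hyperplane that separates $P$ from $S$. Of course, we do not know the distances to $P$. But $\ell_1$ distances are affine functions of a bounded vector in a Hilbert space, so a perceptron learns them with a number of corrections that is independent of $n$. We guess these corrections, and a tournament then selects a good candidate.

Beyond the threshold, lies can cancel the honest replies only if they have advantage of order $-\alpha/p$. The negation of such a lie is very informative, and mirror descent can make only $O((p/\alpha)^2\log n)$ such steps. We search over their positions. Appendix~\ref{app} contains the complete proofs. \hfill$\blacksquare$

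\section{Extensions}\label{sec:ext}
Our model allows arbitrary lies, whereas the adversaries of \citep{xu} only transform the scores. This restriction does not help the generator.

\begin{proposition}\label{prop:psi}
Let $\alpha<p<1/2$. The lower bounds of Theorem~\ref{thm:threshold}(2) and Theorem~\ref{thm:exponent} hold, the latter with a smaller $c$, in the following restricted model. Every discriminator $D$ is $\alpha$-honest. In each round, independently with probability $p$, the generator receives $\psi\circ D$ instead of $D$. The smooth function $\psi:[0,1]\to[0,1]$ is fixed before training and unknown to the generator.
\end{proposition}

{\bf Clipping.} The upper bounds use only that the target lies in a known compact convex subset of $\mathbb R^n$ of $\ell_1$ diameter at most $2$. Consider discriminators $\sum_{j\le n}g_j\phi_j$ on any sample space, with fixed features $\phi_j$ and weights clipped to $[-1,1]$. Their optimal advantage is the $\ell_1$ distance between the vectors of feature means. If the attainable mean vectors form such a set and the reply reveals the weights, both upper bounds hold for this distance.

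{\bf Product distributions.} The hard targets need not be complicated. For $p\ge32\alpha$, the proof of Theorem~\ref{thm:exponent} also shows that product distributions on $d+1$ bits require $e^{pd/128}/6$ rounds. The uninformative replies are negated single bits and averages of bits. See the end of Appendix~\ref{app:explower}.

\section{Conclusion}
A generator can learn in logarithmically many rounds exactly when the rate of lies is below both $1/2$ and the quality of its discriminator. Symmetric objectives stop short of this limit, and no algorithm can pass it. Our results concern the number of rounds, and the constant $C(\alpha,p)$ in our algorithm is very large. Three questions remain open: whether that constant can be made practical, whether the logarithmic factor in the exponent of Theorem~\ref{thm:exponent} is needed, and where the threshold lies for Lipschitz discriminators on general metric spaces.

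\appendix
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Proofs}\label{app}
Logarithms are natural unless marked. We write $\nu=\log(2n)$, and $\B$ for the unit ball of $\ell_1^n$. By the Azuma--Hoeffding inequality, conditionally on any past,
\begin{equation}\label{eq:azuma}
\Pr[\text{more than $(p+\gamma)k$ of the next $k$ replies are lies}]\le e^{-2\gamma^2k}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:objective}}
\begin{proof}
Choose $\alpha'$ with $\alpha<\alpha'<p/(1-p)$, and put $c=(1+\alpha')/2<1$. On four points, let
\[
P=(c,1-c,0,0),\qquad Q=(0,0,1-c,c),\qquad D=(1,\tau,1-\tau,0),
\]
where $0<\tau<1/2$. For every $f\in\mathcal H$,
\[
(P-Q)(f\circ D)=2cf(1)-2(1-c)f(1-\tau)\ \ge\ 2\alpha'f(1),
\]
with equality in the limit $\tau\to0$. The optimal value is $2f(1)$, so $D$ is as required. Take a smooth $\psi$ with $\psi(1)=\psi(\tau)=0$ and $\psi(0)=\psi(1-\tau)=1$. Then $(P-Q)(f_G\circ\psi\circ D)=-2f_G(1)$. As $\tau\to0$, $V(Q)$ tends to $2f_G(1)\big((1-p)\alpha'-p\big)<0$.
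\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}: Lower Bounds}
Let $P$ be a random target. For each $Q$, let $\mu_Q$ be a distribution over replies that does not depend on $P$. Call $Q$ \emph{exceptional} for $P$ if
\[
\mu_Q\{g:\ip{g}{P-Q}\ge2\alpha\}<1-p .
\]

\begin{lemma}\label{lem:blind}
Suppose that every fixed $Q$ satisfies $\Pr_P[Q\text{ is exceptional}]\le\pi$ and $\Pr_P[\TV(P,Q)<1/2]\le1/2$. Then $R\ge1/(6\pi)$.
\end{lemma}
\begin{proof}
Let the discriminator reply optimally at exceptional queries, and sample from $\mu_Q$ at all others. Since $\|P-Q\|\le2$, this is an $(\alpha,p)$-discriminator. Couple the game with a \emph{blind} game, in which every reply is sampled from $\mu_Q$. The blind game is independent of $P$, so its output succeeds with probability at most $1/2$. The two games agree unless one of the $T$ queries of the blind game is exceptional, which has probability at most $T\pi$. Hence a successful generator needs $1/2+T\pi\ge2/3$.
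\end{proof}

{\bf Claim.} If $\alpha\le p<1/2$, then $R\ge n/12$.
\begin{proof}
Let $P=\delta_y$ with $y$ uniform in $[n]$. Each $Q$ is at total variation distance less than $1/2$ from at most one point mass, so the second hypothesis of Lemma~\ref{lem:blind} holds.

We define $\mu_Q$ by systematic sampling \citep{madow}. Let $x_1,x_2$ be two heaviest points of $Q$, with masses $q_1\ge q_2$, and put $r=1-q_1-q_2$. Represent the other points $x$ of positive mass by consecutive arcs of lengths $Q(x)$ on a circle of circumference $r$. Choose a uniformly random arc $A$ of length $\alpha r$. Let $J$ consist of $x_1$, $x_2$, and all points whose arcs start in $A$. If $r=0$, let $J=\{x_1,x_2\}$.

The arcs that start in $A$ cover $A$, except for an initial piece of length at most $q_2$. Since $\alpha\le1/2$,
\[
Q(J)\ge q_1+q_2+\alpha r-q_2=\alpha+(1-\alpha)q_1-\alpha q_2\ge\alpha .
\]
The reply is $g=1-2\cdot\mathbf 1_J$. If $y\notin J$, its advantage is $2Q(J)\ge2\alpha$. Each $y\notin\{x_1,x_2\}$ lies in $J$ with probability at most $\alpha\le p$. So Lemma~\ref{lem:blind} applies with $\pi=2/n$.
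\end{proof}

{\bf Claim.} If $\alpha<1$, then $R\ge c(\alpha)\log n$, even for $p=0$.
\begin{proof}
Take the same random target. Given $Q$, start from the partition into singletons, and keep merging two parts whose total mass is at most $1-\alpha$. At the end, at most one part has mass at most $(1-\alpha)/2$. So there are at most $k=1+2/(1-\alpha)$ parts. Reply with the discriminator $D$ that is the indicator of the part containing $y$. This is optimal if the part is a singleton, and otherwise its advantage is at least $2\alpha$. For fixed coins of the generator there are at most $k^T$ transcripts, and each output succeeds for at most one $y$. Hence $k^T\ge2n/3$.
\end{proof}

\subsection{Tools for the Upper Bounds}
The first tool is entropic mirror descent \citep{ny}, in the following form.

\begin{lemma}\label{lem:md}
Let $S\subseteq\B$ be nonempty, compact and convex. There is a set of states $v$ with positions $x(v)\in S$, an initial state, and a rule $v'=\step(v,g,\lambda)$ for $g\in[-1,1]^n$ and $\lambda>0$, with the following property. For each $u\in S$ there is a potential $\Psi_u\ge0$, initially at most $\nu$, such that
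\[
\Psi_u(v')\le\Psi_u(v)-\lambda\ip{g}{u-x(v)}+\lambda^2/2 .
\]
\end{lemma}
\begin{proof}
The states are the distributions $v=(v^+,v^-)\in\Delta_{2n}$ with $x(v):=v^+-v^-\in S$. They form a compact convex set. Each $u\in S$ is the position of some state $\tilde u$, and we put $\Psi_u(v)=\KL(\tilde u\|v)$. For $\hat v\in\Delta_{2n}$, its projection is the state $v'$ that minimizes $\KL(v'\|\hat v)$. Whenever this minimum is finite, $\KL(\tilde u\|v')\le\KL(\tilde u\|\hat v)$ \citep{csiszar}. The initial state is the projection of the uniform distribution. A step multiplies $v$ coordinatewise by $e^{\lambda(g,-g)}$, normalizes, and projects. By Hoeffding's lemma, the logarithm of the normalizing constant is at most $\lambda\ip{g}{x(v)}+\lambda^2/2$. This gives the inequality.
\end{proof}

Next we reduce to constant accuracy. In the \emph{local problem}, we are given a compact convex set $K\subseteq\B$ that contains $0$ and an unknown point $y$. A query $x\in K$ returns $g\in[-1,1]^n$, which is honest if $\ip{g}{y-x}\ge\alpha\|y-x\|$. As before, this has conditional probability at least $1-p$. We must output a point of $K$ within $1/6$ of $y$, with probability at least $2/3$.

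\begin{lemma}\label{lem:local}
If every local problem can be solved in $T$ rounds, then $R=O(T\Lambda_\varepsilon)$.
\end{lemma}
\begin{proof}
Suppose that we know $Q_0\in\Delta_n$ with $\|P-Q_0\|\le\delta$. Initially this holds with $\delta=2$. Put $K=\B\cap(\Delta_n-Q_0)/\delta$ and $y=(P-Q_0)/\delta$. Honesty is invariant under this rescaling. We amplify as in \citep{ny}, by solving the local problem $O(\log(2L))$ times. With probability at least $1-1/(3L)$, more than half of the outputs are within $1/6$ of $y$. Select an output that is within $1/3$ of more than half of the outputs. One exists, and any such output is within $1/2$ of $y$. This halves $\delta$. After $L$ phases, $\delta\le2\varepsilon$.
\end{proof}

Both algorithms build a list that contains a point $z^*$ with $\|z^*-y\|\le\beta$, for some $\beta\le1/24$. They then hold a \emph{tournament}, in the spirit of \citep{dl}. Every two listed points at distance more than $1/8$ play a duel, and we output a point that never lost. If $z^*$ wins all its duels, then such a point exists and lies within $1/8$ of $z^*$. It is therefore within $1/6$ of $y$.

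\subsection{Proof of Theorem \ref{thm:threshold}: Upper Bound}
{\bf Claim.} If $p<\min\{\alpha,1/2\}$, the local problem can be solved in $O_{\alpha,p}(\log n)$ rounds.

\begin{proof}
Put
\[
\beta=\alpha/40,\qquad \eta=(\alpha-p)\beta/14,\qquad T=\lceil2\nu/\eta^2\rceil .
\]

\emph{Estimating distances.} We use the classical fact that $\ell_1$ distances are squared Hilbert distances \citep{deza}. The idea of exploiting it here was suggested by the stability of $L_1$ in the sense of Krivine and Maurey \citep{km}. Define $\varphi(x)\in L^2([n]\times\mathbb R)$ by $\varphi(x)(i,\omega)=\mathbf 1[\omega<x_i]-\mathbf 1[\omega<0]$. Then $\|\varphi(u)-\varphi(x)\|_2^2=\|u-x\|$. Put $\Phi(u)=(\varphi(u),\|u\|)$ and $A(x)=(-2\varphi(x),1)$. For $u,x\in K$,
\[
\|u-x\|=\|x\|+\ip{\Phi(u)}{A(x)},\qquad\|\Phi(u)\|_2^2\le2,\qquad\|A(x)\|_2^2\le5 .
\]
Let $W$ be the closed convex hull of $\Phi(K)$. For $w\in W$, define the estimate
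\[
d_w(x)=\|x\|+\ip{w}{A(x)} .
\]
On $K$, this is a uniform limit of convex combinations of functions $\|u-\cdot\|$ with $u\in K$. So it is convex and continuous, with values in $[0,2]$.

\emph{An epoch.} The algorithm maintains $w\in W$ and a compact convex set $K'\subseteq K$. Initially $w=0$ and $K'=K$. An epoch begins by setting
\[
m=\min_{K'}d_w,\qquad S=\{x\in K':d_w(x)\le m+\eta\}.
\]
It runs mirror descent on $S$ from the initial state for $T$ rounds, with $\lambda=\eta$. In round $t$, it queries the current position $x_t$ and receives $g_t$. Let $x_t'$ maximize $\ip{g_t}{\cdot}$ over $S$. The step is taken along
\[
\tilde g_t=\begin{cases}g_t,&\text{if }\ip{g_t}{x_t'-x_t}\ge\alpha m-2\eta,\\0,&\text{otherwise.}\end{cases}
\]
Let $\bar g$ be the average of the $\tilde g_t$. Summing Lemma~\ref{lem:md} gives
\begin{equation}\label{eq:regret}
\frac1T\sum_t\ip{\tilde g_t}{u-x_t}\le\frac{\nu}{\eta T}+\frac\eta2\le\eta\qquad\text{for all }u\in S.
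\end{equation}
We do not assume that $y\in S$.

At the end of the epoch, we draw $t$ uniformly from $[T]$ and add $x_t$ to the list. We then make one of the following six moves, chosen uniformly at random.
\begin{itemize}
\item A \emph{correction}, for $x\in\{x_t,x_t'\}$ and $\sigma=\pm1$. Replace $w$ by the Hilbert projection of $w+\sigma\eta A(x)/5$ onto $W$, and reset $K'$ to $K$. The move is \emph{correct} if $\sigma(\|y-x\|-d_w(x))>\eta$.
\item A \emph{cut}, for $g\in\{g_t,\bar g\}$. Intersect $K'$ with the halfspace $\{u:\ip{g}{u}\ge\max_{x\in S}\ip{g}{x}+\eta\}$. The move is \emph{correct} if $y$ lies in this halfspace. In that case we say that $g$ \emph{separates}.
\end{itemize}
A \emph{run} consists of $E=\lceil(10/\eta^2+1)(2/\eta+1)\rceil$ epochs. It stops early if $K'$ becomes empty. We prove two facts.
\begin{enumerate}
\item Conditionally on the past, with probability at least $\eta/12$, an epoch lists a point within $\beta$ of $y$ or ends with a correct move.
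\item If all moves of a run so far are correct, then $y\in K'$ and fewer than $E$ moves have been made.
\end{enumerate}

\emph{Proof of Fact 1:} Call round $t$ \emph{useful} if at least one of the following holds:
\[
\|y-x_t\|\le\beta;\qquad\big|d_w(x)-\|y-x\|\big|>\eta\ \text{ for some }x\in\{x_t,x_t'\};\qquad g_t\text{ separates}.
\]
If at least $\eta T$ rounds are useful, the final random choices succeed with probability at least $\eta/6$. By \eqref{eq:azuma}, with probability at least $1/2$ there are at most $(p+\eta)T$ lies. It therefore suffices to show that $\bar g$ separates whenever there are at most $(p+\eta)T$ lies and fewer than $\eta T$ useful rounds.

Put $G_t=\ip{\tilde g_t}{y-x_t}$, and consider a round that is not useful. Then $\|y-x_t\|$ and $\|y-x_t'\|$ both lie in $[m-\eta,m+2\eta]$. Such a round exists, so $m\ge\beta-2\eta$.

If $g_t$ is honest, then $\ip{g_t}{y-x_t}\ge\alpha m-\eta$. Since $g_t$ does not separate,
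\[
\ip{g_t}{x_t'-x_t}>\ip{g_t}{y-x_t}-\eta\ge\alpha m-2\eta .
\]
So the reply is kept, and $G_t\ge\alpha m-\eta$. If $g_t$ is a lie and is kept, then
\[
G_t=\ip{g_t}{x_t'-x_t}+\ip{g_t}{y-x_t'}\ge(\alpha m-2\eta)-(m+2\eta).
\]
If it is discarded, then $G_t=0$, and the same lower bound holds because $\alpha\le1$.

In a useful round, we use $G_t\ge-2$ and $\alpha m\le2$. Thus in every round
\[
G_t\ge\alpha m-4\eta-m\cdot\mathbf 1[g_t\text{ is a lie}]-4\cdot\mathbf 1[t\text{ is useful}].
\]
Averaging, and using $\beta-2\eta\le m\le2$, we get
\[
\frac1T\sum_tG_t\ge(\alpha-p)m-10\eta\ge(\alpha-p)\beta-12\eta=2\eta .
\]
Subtracting \eqref{eq:regret} gives $\ip{\bar g}{y-u}\ge\eta$ for all $u\in S$. Hence $\bar g$ separates.

\emph{Proof of Fact 2:} Corrections reset $K'$, and correct cuts retain $y$. So $y\in K'$. We count corrections by the perceptron argument \citep{novikoff}. A correct correction has $\sigma\ip{\Phi(y)-w}{A(x)}>\eta$, and projection onto $W$ does not increase the distance to $\Phi(y)\in W$. So it reduces $\|w-\Phi(y)\|_2^2$ by at least $2\eta^2/5-\eta^2/5=\eta^2/5$. This quantity starts at a value of at most $2$, so there are at most $10/\eta^2$ corrections. A cut removes all of $S$ and leaves $w$ unchanged, so it increases $m$ by at least $\eta$. Since $m\in[0,2]$, there are at most $2/\eta$ consecutive cuts. The total number of moves is at most $10/\eta^2+(10/\eta^2+1)(2/\eta)<E$.

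\emph{Completing the algorithm.} By the two facts, a run lists a point within $\beta$ of $y$ with probability at least $(\eta/12)^E$. We perform $\lceil2(12/\eta)^E\rceil$ runs. This takes $O_{\alpha,p}(\log n)$ rounds and gives a list of size $O_{\alpha,p}(1)$. With probability at least $5/6$, the list contains such a point $z^*$.

In a duel between $z$ and $z'$, we query $x=(z+z')/2$ an odd number of times. The point $z$ wins if most replies have $\ip{g}{z-z'}>0$, and otherwise $z'$ wins. If $\|z-y\|\le\beta$, every honest reply satisfies
\[
\tfrac12\ip{g}{z-z'}=\ip{g}{y-x}+\ip{g}{z-y}\ge\alpha(1/16-\beta)-\beta>0 .
\]
The symmetric statement holds for $z'$. Since $p<1/2$, by \eqref{eq:azuma} it takes $O_{\alpha,p}(1)$ queries per duel to ensure that $z^*$ wins all its duels with probability at least $5/6$.
\end{proof}

Lemma~\ref{lem:local} now completes the proof of Theorem~\ref{thm:threshold}.

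\subsection{Proof of Theorem \ref{thm:exponent}: Lower Bound}\label{app:explower}
{\bf Claim.} If $\alpha\le p<1/2$ and $n\ge n_0(\alpha,p)$, then $R\ge n^{2^{-18}p^2/\alpha^2}$.

\begin{proof}
For $p<32\alpha$, this follows from $R\ge n/12$. So assume $p\ge32\alpha$, and put
\[
s=32\alpha/p\le1,\qquad\rho=p/2,\qquad n'=\lfloor n/2\rfloor,\qquad M=\Big\lfloor\frac{\log n'}{2\rho s^2}\Big\rfloor .
\]
Note that $s\rho=16\alpha$.

\emph{The targets.} We realize prescribed feature means on few random sign vectors, an elementary case of a phenomenon studied in \citep{gh}. Let $r_i(x)$, for $i\in[M]$ and $x\in[n']$, be independent uniform signs. Let $z_1,\dots,z_M$ be independent Bernoulli$(\rho)$ variables, independent of the signs, and set
\[
w_z(x)=\prod_{i=1}^M\big(1+sz_ir_i(x)\big)\ge0 .
\]
Given $z$, we have $\E\,w_z(x)=1$, $\E\,w_z(x)r_i(x)=sz_i$ and $\E\,w_z(x)^2=(1+s^2)^{\sum_iz_i}$. The mean of the last expression over $z$ is $(1+\rho s^2)^M\le\sqrt{n'}$.

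Call $z$ \emph{good} if the averages over $x\in[n']$ of $w_z$ and of all the $w_zr_i$ are within $\alpha/2$ of these expectations. Apply Chebyshev's inequality given $z$, and then average over $z$. This shows that $z$ fails to be good with probability at most $4(M+1)/(\alpha^2\sqrt{n'})$, which is at most $1/2$ for large $n$. Fix signs for which $z$ is good with probability at least $1/2$. For good $z$, the distribution $P_z\propto w_z$ satisfies
\begin{equation}\label{eq:means}
|\ip{r_i}{P_z}-sz_i|\le\frac{\alpha}{1-\alpha/2}\le2\alpha\qquad\text{for all }i.
\end{equation}

Place two disjoint copies of $[n']$ in $[n]$, with the same features $r_i$ on both. If one point is left over, give it arbitrary signs. To draw the target $P$, draw $z$ conditioned on being good, and put $P_z$ on a uniformly random copy. The inequality $\TV(P,Q)<1/2$ requires $Q$ to give that copy mass more than $1/2$. So the second hypothesis of Lemma~\ref{lem:blind} holds.

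\emph{The replies.} Given $Q$, let $I=\{i:\ip{r_i}{Q}\ge8\alpha\}$. We first compute probabilities for the unconditioned $z$.

If $|I|\ge M/2$, reply $g=-r_i$ with $i$ uniform in $I$. By \eqref{eq:means}, the advantage is at least $6\alpha$ whenever $z_i=0$. So $Q$ is exceptional only if $\sum_{i\in I}z_i>2\rho|I|$. By the Chernoff bound, this has probability at most $e^{-\rho|I|/3}\le e^{-\rho M/6}$.

If $|I|<M/2$, reply with the average of the $r_i$ over $i\notin I$. Let $\bar z$ be the corresponding average of the $z_i$. By \eqref{eq:means}, the advantage is at least $s\bar z-10\alpha$. This is at least $2\alpha$ unless $\bar z<3\rho/4$. By the Chernoff bound, that has probability at most $e^{-\rho(M-|I|)/32}\le e^{-\rho M/64}$.

Conditioning on good $z$ at most doubles these probabilities. Hence Lemma~\ref{lem:blind} applies with
\[
\pi=2e^{-\rho M/64}\le3\,(n')^{-1/(128s^2)}=3\,(n')^{-2^{-17}p^2/\alpha^2}.
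\]
The claim follows for large $n$.
\end{proof}

For the statement on product distributions in Section~\ref{sec:ext}, take $M=d$. Use two copies of the whole cube $\{\pm1\}^d$, and let the $r_i$ be its coordinates. Then $P_z$ is a product distribution and $\ip{r_i}{P_z}=sz_i$ exactly. No conditioning is needed, so $\pi=e^{-pd/128}$.

\subsection{Proof of Theorem \ref{thm:exponent}: Upper Bound}
{\bf Claim.} Let $\alpha\le p<1/2$ and $\xi=p(1-2p)$. The local problem can be solved in $n^{O((p/\alpha)^2\log(1/\xi))}$ rounds, with an absolute implied constant.

\begin{proof}
We enumerate the rare steps of an online algorithm, as in the construction of experts in \citep{bps}. Put
\[
\beta=\frac1{100},\quad a=\alpha\beta,\quad s=\frac a{32p},\quad b=\lceil\xi^{-5}\rceil,\quad H=\Big\lfloor\frac{2048\,\nu}{a^2}\Big\rfloor+1,\quad h=4p^2H .
\]
Also put $\theta_0=2(p+\xi)=4p(1-p)$ and $\theta=\theta_0(2-\theta_0)$. Then $\theta<1$, $\theta\le8p$, and $\theta-\theta_0=4p(1-p)(1-2p)^2\ge\xi^2$.

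\emph{Search trees.} A search tree on a compact convex set $S\subseteq K$ has mirror descent states on $S$ as its nodes. The root is the initial state. To \emph{expand} a node $v$, we need a \emph{pool}, which is a nonempty finite multiset of replies. We draw $g_1,\dots,g_b$ from the pool, uniformly and independently, and let $\bar g$ be their average. We then create
\begin{itemize}
\item one \emph{ordinary} child, $\step(v,\bar g,a/2)$;
\item $2b+1$ \emph{special} children, namely $\step(v,\pm g_i,s)$ for $i\le b$ and a copy of $v$.
\end{itemize}
A node is \emph{eligible} if its depth is less than $H$ and its path from the root uses at most $h$ special children. Only eligible nodes are expanded, each at most once. The tree is \emph{exhausted} when all its eligible nodes have been expanded. The number of eligible nodes is at most
\[
H\sum_{j\le h}\binom Hj(2b+1)^j\ \le\ N:=H\Big(\frac{e(2b+1)}{4p^2}\Big)^h .
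\]
Since $1\le h=O(p^2\nu/\alpha^2)$ and $H=h/(4p^2)$, we have $N=n^{O((p/\alpha)^2\log(1/\xi))}$. Also $N\ge\xi^{-2}$.

Call a pool for $v$ \emph{valid} if at least a fraction $1-\theta_0$ of its members satisfy $\ip{g}{y-x(v)}\ge a$. The following fact holds for any adaptive choice of the pools and of the order of expansions.

\smallskip
\emph{Fact.} If $y\in S$, the probability that the tree is exhausted using only valid pools is at most $1/3$.
\smallskip

\emph{Proof of the Fact:} We define a distinguished path, starting at the root. When its last node $v$ is expanded with a valid pool, we extend it by the first applicable rule:
\begin{enumerate}
\item go to the ordinary child, if $\ip{\bar g}{y-x(v)}\ge a/2$;
\item go to a child $\step(v,g,s)$ with $g=\pm g_i$ and $\ip{g}{y-x(v)}\ge s$, if there is one;
\item go to the copy.
\end{enumerate}

We show that rule 3 is used with conditional probability at most $p^2$. By Hoeffding's inequality, except with probability $e^{-2b\xi^4}\le p^2$, at least a fraction $1-\theta$ of the $g_i$ have advantage at least $a$ at $x(v)$. Assume this. If $\theta>1/4$, then $p>1/32$ and so $s<a$. Since $\theta<1$, a child as in rule 2 exists. If $\theta\le1/4$ and there is no such child, then every $g_i$ has advantage above $-s$. So $\bar g$ has advantage at least $3a/4-8ps=a/2$, and rule 1 applies.

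The path has at most $H$ steps. By Markov's inequality, with probability at least $2/3$ it uses rule 3 at most $3p^2H<3H/4$ times. By Lemma~\ref{lem:md}, rule 1 reduces $\Psi_y$ by at least $a^2/8$, and rule 2 reduces it by at least $s^2/2=a^2/(2048p^2)\ge a^2/512$. So rules 1 and 2 together are used fewer than $H/4$ times, and rule 2 is used fewer than $p^2H$ times. Hence, with probability at least $2/3$, the last node of the path is eligible. If all pools were valid, this node has not been expanded. This proves the Fact.

\emph{Batches.} A \emph{batch} consists of $\lceil C_1\xi^{-2}\log N\rceil$ queries at one point. It is \emph{typical} if its fraction of lies is at most $p+\xi=\theta_0/2$. We will use $O(N^4)$ batches. By \eqref{eq:azuma}, for a large absolute constant $C_1$, all of them are typical with probability at least $9/10$.

\emph{The list.} Grow a search tree on $K$ until it is exhausted, using a fresh batch at $x(v)$ as the pool for $v$. List the positions of all eligible nodes. Suppose that the batches are typical and that no listed point is within $\beta$ of $y$. Then every honest reply has advantage at least $\alpha\beta=a$, so every pool is valid. By the Fact, this event has probability at most $1/3$. We carry out the construction twice, which reduces the probability to $1/9$ and gives at most $2N$ points.

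\emph{The duels.} Let $\|z-z'\|>1/8$. Start one search tree on $K\cap(z+\beta\B)$ and another on $K\cap(z'+\beta\B)$. While neither is exhausted, take an unexpanded eligible node from each, with positions $x$ and $x'$. Request a batch at $\bar x=(x+x')/2$. If at least half of the replies have $\ip{g}{x-x'}\le0$, expand the first node, with these replies as its pool. Otherwise expand the second node, with the remaining replies as its pool. The point whose tree is exhausted first loses. This takes at most $2N$ batches.

Suppose that $\|y-z\|\le\beta$; the case of $z'$ is symmetric. Then $y$ belongs to the set of the first tree, and
\[
\|y-\bar x\|\ge\tfrac12\|x-x'\|-\|y-x\|\ge\tfrac12(1/8-2\beta)-2\beta\ge\beta .
\]
So each honest member of a pool for the first tree satisfies
\[
\ip{g}{y-x}=\ip{g}{y-\bar x}+\tfrac12\ip{g}{x'-x}\ge a .
\]
The pool contains at least half of its batch, so it is valid if the batch is typical. By the Fact, the probability that $z$ loses while all batches are typical is at most $1/3$.

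We repeat each duel $O(\log N)$ times and take the majority. Then the probability that $z^*$ loses some duel while all batches are typical is at most $1/10$. The total failure probability is at most $1/10+1/9+1/10<1/3$. We have used $O(N^3\log N)$ batches, and hence $N^{O(1)}$ rounds.
\end{proof}

Lemma~\ref{lem:local} now completes the proof of Theorem~\ref{thm:exponent}.

\subsection{Proof of Proposition \ref{prop:psi}}
\begin{proof}
Apply either lower bound construction with $\alpha'=\min\{p,2\alpha\}>\alpha$ in place of $\alpha$. All the distributions $\mu_Q$ are supported on one finite set of discriminators $D:[n]\to[0,1]$. Identify this set with a cyclic group $\Gamma$. We hide the lie in the low-order digits of an honest discriminator, under a one-time pad.

Fix the number of rounds $T$, and put $\tau=(\alpha'-\alpha)/2$. For $x\in[n]$, $t\le T$ and $D,\gamma\in\Gamma$, choose distinct numbers $e(x,t,D,\gamma)\in[0,1]$ with $|e(x,t,D,\gamma)-D(x)|\le\tau$. Draw independent uniform keys $k_1,\dots,k_T\in\Gamma$. Let $\psi:[0,1]\to[0,1]$ be a smooth function with
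\[
\psi\big(e(x,t,D,\gamma)\big)=e(x,t,\gamma-k_t,\gamma).
\]
Such a function exists because only finitely many values are prescribed.

At an exceptional query, the discriminator is optimal. At any other query $Q$, write $\mu_Q=(1-p)\mu'+p\mu''$, where $\mu'$ is supported on replies of advantage at least $2\alpha'$. In round $t$, draw $D'\sim\mu'$ and $D''\sim\mu''$, and use the discriminator
\[
x\mapsto e(x,t,D',D''+k_t).
\]
Its advantage is at least $2\alpha'-4\tau=2\alpha$, so it is $\alpha$-honest. Applying $\psi$ turns it into $x\mapsto e(x,t,D'',D''+k_t)$.

The generator therefore sees $e(\cdot,t,D,\gamma)$, where $D\sim\mu_Q$ and $\gamma$ is uniform and independent of $D$ and of the past. This law does not depend on $P$, so the proof of Lemma~\ref{lem:blind} applies unchanged. Averaging over the target and the keys, every generator with too few rounds fails for some fixed $P$ and $\psi$.
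\end{proof}

\end{document}
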